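\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RM}{\mathcal{RM}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Convergence Proof for Blackwell Online Learning in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of almost sure convergence for Blackwell $Q$-learning, the regret matching method of Li, Peng and Zhu for discounted Markov decision processes (MDP). The error of the $Q$ table and the optimality gap of the policy turn out to obey the same scalar inequality, so a single lemma replaces the theory of two-timescale differential inclusions. We obtain 1) convergence of the online scheme, with no boundedness assumption on its iterates, and 2) an explicit rate for its offline counterpart. The original argument relies on an unstated exploration hypothesis. We state it in a weaker form and show by an example that the claim is false if it is dropped.
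\end{abstract}

\section{Introduction}
Dynamic programming and regret minimization are two basic approaches to sequential decision making. The first computes values from the Bellman equation of a Markov decision process (MDP). The second compares past decisions with fixed alternatives, and Blackwell approachability \cite{blackwell} supplies it with a simple rule, regret matching \cite{hart}. Kash, Sullins and Hofmann \cite{kash} joined the two by placing a no-regret learner at every state. Li, Peng and Zhu \cite{li} then introduced Blackwell $Q$-learning, which learns from a single trajectory. Their main result \cite[Prop.~4]{li} asserts that its $Q$ table and its policy become optimal almost surely.

The argument in \cite{li} takes place in continuous time, as does the earlier analysis of actor-critic methods by Konda and Borkar \cite{konda}. The iterates are interpolated and shown to be asymptotic pseudo-trajectories of differential inclusions \cite{bhs}, and a global attractor is identified on each timescale. Most of the difficulty lies in the asynchronous two-timescale theory of Perkins and Leslie \cite{perkins}, which uses weak limits of relative step sizes and results on Markovian noise. Related tabular actor-critic methods have finite-sample analyses in discrete time \cite{khod,hamza}, but we know of no such treatment of Blackwell $Q$-learning.

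In this paper, we work directly with the iterates. Our contributions are: 1) a proof of the online result from one scalar lemma, applied first to the $Q$ table and then to the policy, whose only outside tools are martingale convergence and Kronecker's lemma; 2) a short proof of the offline result \cite[Prop.~1]{li}. One qualification is needed. As printed, with no exploration hypothesis, the online result is false. We prove it under a weaker form of the visiting condition in \cite{perkins}, on which \cite{li} relies. We also allow the executed action to differ from the one drawn by regret matching. This contains the original scheme, and it lets the agent enforce the condition.

Several ingredients come from earlier work. The maximum-norm argument for the $Q$ table follows the classical proofs for $Q$-learning \cite{tsitsiklis,jaakkola}. The exploration condition, and the device of conditioning a fixed number of steps back, are those of Qu and Wierman \cite{qu}. The optimality gap is the Lyapunov function of \cite{konda,perkins,li}. We estimate it with the performance difference identity, as in conservative policy iteration \cite{kakade}; see \cite{bhandari} for its geometric decay when values are exact. What we add is the reduction of both timescales to Lemma~\ref{le:scalar}. For the policy, this rests on the observation that the estimated regret of the drawn action is eventually nonnegative, so it suffices to count the greedy draws at one well-chosen state.

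Section~\ref{sec:back} fixes notation. Section~\ref{sec:black} states the results and contains the whole proof of the main one, Proposition~\ref{prop:main}. Section~\ref{sec:ex} examines the hypotheses, and Section~\ref{sec:con} concludes. The two side results are proved in the appendix.

\section{Background}\label{sec:back}

\subsection{Markov Decision Process}
Let $\langle\cS,\cA,\PP,r,\gamma\rangle$ be an MDP with finite state and action sets and discount factor $\gamma\in(0,1)$. We write $(\PP V)(s,a)=\sum_{s'}\PP(s'|s,a)V(s')$ and $Q(s)=[Q(s,a)]_{a\in\cA}$. The norm $\|\cdot\|$ is the maximum norm, and $e_i$ is the $i$-th unit vector. The values and the advantage of a policy $\pi:\cS\to\Delta(\cA)$ are determined by
\begin{gather*}
Q^\pi=r+\gamma\PP V^\pi,\qquad V^\pi(s)=\langle\pi(s),Q^\pi(s)\rangle,\\
A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).
\end{gather*}
They are bounded and continuous in $\pi$. The optimal policies form a nonempty set $\Pi$, with common values $V^*,Q^*$ satisfying $V^*(s)=\max_aQ^*(s,a)$.

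Let $P^\pi$ be the state transition matrix of $\pi$, and put $G^\pi=\sum_{t\ge0}(\gamma P^\pi)^t$. The entries of $G^\pi$ are nonnegative, the diagonal ones are at least $1$, and the sum of all of them is
\[
K:=|\cS|/(1-\gamma).
\]
For two policies $\pi,\pi'$, let $h(s)=\langle\pi'(s),A^\pi(s)\rangle$. Subtracting their Bellman equations gives $V^{\pi'}-V^\pi=h+\gamma P^{\pi'}(V^{\pi'}-V^\pi)$, and hence the performance difference identity \cite{kakade}
\begin{equation}\label{eq:pd}
V^{\pi'}-V^\pi=G^{\pi'}h.
\end{equation}

\subsection{Blackwell Approachability}
The regret vector of a decision $x\in\Delta(\cA)$ against a payoff $y\in\R^{|\cA|}$ is $\cR(x,y)=y-\langle x,y\rangle\one$. For a vector $z$ with positive part $z^+$, regret matching selects
\[
\RM(z)=z^+/\|z^+\|_1,
\]
and may select any distribution when $z^+=0$. In both cases
\begin{equation}\label{eq:blackwell}
\langle z^+,\cR(\RM(z),y)\rangle=0\quad\text{for every }y,
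\end{equation}
which is Blackwell's condition for approaching the nonpositive orthant \cite{blackwell,hart}.

\section{Blackwell $Q$-learning}\label{sec:black}
Both algorithms maintain a table $Q_k$ and a policy $\pi_k$. The estimated values and regrets are
\[
V_k(s)=\langle\pi_k(s),Q_k(s)\rangle,\quad \rho_k(s,a)=Q_k(s,a)-V_k(s).
\]

\subsection{Blackwell Value Iteration: Offline Planning}
When the model is known, the algorithm starts from any $Q_0$ and sets, for $k\ge0$,
\[
\pi_k(s)=\RM\Big(\sum_{j<k}\rho_j(s)\Big),\qquad Q_{k+1}=r+\gamma\PP V_k.
\]

\begin{proposition}\label{prop:offline}
With $M=\max\{\|Q_0\|,\|r\|/(1-\gamma)\}$,
\[
\Big\|\frac1n\sum_{k<n}Q_k-Q^*\Big\|\le\frac{2M\big(1+\sqrt{|\cA|n}\,\big)}{(1-\gamma)n}.
\]
In particular, $\frac1n\sum_{k=0}^nQ_k\to Q^*$.
\end{proposition}

The corresponding theorem of \cite{kash} requires a bound on the absolute value of the regret. The proof in the appendix needs only the usual upper bound.

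\subsection{Blackwell $Q$-learning: Online Learning}
Fix any $Q_1,\pi_1,s_1$, and let $\cF_k$ be the history up to the arrival at $s_k$. At time $k$ the agent draws an action $b_k$, executes an action $a_k$, receives a reward $R_k$, and moves to $s_{k+1}$. Let $\phi_k(s,a)$ and $\psi_k(s)$ count the times $j\le k$ with $(s_j,a_j)=(s,a)$ and with $s_j=s$, respectively. Put $\beta_k=\beta(\psi_k(s_k))$. Let $\alpha_k(s,a)=\alpha(\phi_k(s,a))$ if $(s,a)=(s_k,a_k)$, and $\alpha_k(s,a)=0$ otherwise. The scheme is
\begin{align}
b_k&\sim\RM(\rho_k(s_k))\quad\text{given }\cF_k,\label{eq:draw}\\
Q_{k+1}(s,a)&=(1-\alpha_k(s,a))Q_k(s,a)\nonumber\\
&\qquad+\alpha_k(s,a)[R_k+\gamma V_k(s_{k+1})],\label{eq:Q}\\
\pi_{k+1}(s_k)&=(1-\beta_k)\pi_k(s_k)+\beta_ke_{b_k},\label{eq:pi}
\end{align}
with the policy unchanged at the other states. The algorithm of \cite{li} is the case $a_k=b_k$. We assume the following.

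\smallskip
\noindent\textbf{(A1)} Given $\cF_k,b_k,a_k$, the state $s_{k+1}$ has law $\PP(\cdot|s_k,a_k)$, and $R_k$ has mean $r(s_k,a_k)$ and variance at most a constant $\sigma^2$.

\smallskip
\noindent\textbf{(A2)} The sequences $\alpha(n),\beta(n)\in(0,1]$ are nonincreasing, $\sum\alpha(n)^2<\infty$, $\sum\beta(n)=\infty$, $\beta(n)=o(\alpha(n))$, and $\beta(n)\le C\beta(2n)$ for a constant $C$.

\smallskip
\noindent\textbf{(A3)} There is an integer $N\ge1$ such that for every $(s,a)$,
\[
\liminf_{k\to\infty}\Pr\big((s_k,a_k)=(s,a)\mid\cF_{k-N}\big)>0\quad\text{a.s.}
\]

The first two are the usual second-moment conditions for asynchronous two-timescale schemes. The third is an asymptotic form of \cite[Assumption~3]{qu}, and Section~\ref{sec:ex} derives it from the conditions of \cite{perkins}. Below, $o(\cdot)$, $O(\cdot)$ and ``for large $k$'' refer to a fixed sample path outside a null set.

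\begin{definition}[Frequent Events]
Events $E_k\in\cF_{k+1}$, $k>N$, are \emph{frequent} if $p_k:=\Pr(E_k|\cF_{k-N})$ satisfies $\liminf p_k>0$ almost surely.
\end{definition}

Recall that a square-integrable martingale converges almost surely on the event where the conditional variances of its increments have a finite sum \cite[\S12.13]{williams}. Hence, for deterministic $c(k)$ with $\sum c(k)^2<\infty$,
\begin{equation}\label{eq:zeta}
\sum_k\zeta_k\ \text{converges a.s.},\qquad\zeta_k:=c(k)(p_k-\one_{E_k}),
\end{equation}
because the terms in each residue class modulo $N+1$ are martingale differences bounded by $|c(k)|$. This yields the lemma on which both timescales rest.

\begin{lemma}\label{le:scalar}
Let $E_k$ be frequent, and let $c(k)>0$ be deterministic with $\sum c(k)=\infty$ and $\sum c(k)^2<\infty$. Suppose that, almost surely, $c(k)\one_{E_k}\le\lambda_k\le1$, the sequence $y_k$ is bounded, $\sum\xi_k$ converges, and
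\[
x_{k+1}\le(1-\lambda_k)x_k+\lambda_ky_k+\xi_k+o(c(k)).
\]
Then $\limsup x_k\le\limsup y_k$ almost surely.
\end{lemma}

\begin{proof}
There is $\eta>0$ such that $\eta c(k)\le p_kc(k)\le\lambda_k+\zeta_k$ for large $k$. Thus $\sum\lambda_k=\infty$ by \eqref{eq:zeta}. Moreover, for any $\delta>0$, the term $o(c(k))$ is eventually at most $\delta(\lambda_k+\zeta_k)$. Put $\bar y=\limsup y_k$ and
\[
t_k=\sum_{j\ge k}(\xi_j+\delta\zeta_j),\qquad z_k=x_k+t_k-\bar y-2\delta.
\]
Since $t_k\to0$, for large $k$ we have
\begin{align*}
z_{k+1}&\le(1-\lambda_k)z_k+\lambda_k(y_k+t_k-\bar y-\delta)\\
&\le(1-\lambda_k)z_k.
\end{align*}
As $\sum\lambda_k=\infty$, it follows that $\limsup z_k\le0$. Hence $\limsup x_k\le\bar y+2\delta$, and $\delta$ was arbitrary.
\end{proof}

We also need to know how fast the policy moves. By (A3), \eqref{eq:zeta} with $c(k)=1/k$, and Kronecker's lemma, $\liminf\phi_k(s,a)/k>0$ for every pair. So there is a random integer $m$ with $2^{-m}k\le\psi_k(s_k)\le k$ for large $k$, and (A2) gives
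\begin{equation}\label{eq:beta}
\beta(k)\le\beta_k\le C^m\beta(k).
\end{equation}
Since $\langle\pi(s),A^\pi(s)\rangle=0$, applying \eqref{eq:pd} to the step \eqref{eq:pi} gives
\begin{equation}\label{eq:step}
V^{\pi_{k+1}}-V^{\pi_k}=\beta_kA^{\pi_k}(s_k,b_k)\,G^{\pi_{k+1}}e_{s_k}.
\end{equation}
In particular, $V^{\pi_k}$, $Q^{\pi_k}$ and $A^{\pi_k}$ change by $O(\beta(k))$ per step.

\subsubsection{Convergence of the fast timescale}
The table tracks the value of the moving policy.

\begin{proposition}\label{prop:fast}
Under (A1)--(A3), $Q_k-Q^{\pi_k}\to0$ almost surely.
\end{proposition}

\begin{proof}
For each pair $(s,a)$ we use Lemma~\ref{le:scalar} with $c=\alpha$, $E_k=\{(s_k,a_k)=(s,a)\}$ and $\lambda_k=\alpha_k(s,a)$. This is allowed because $\phi_k(s,a)\le k$. Note also that $\sum_k\lambda_k^2\le\sum_n\alpha(n)^2$.

We first check that $Q_k$ is bounded. Define the reward averages $U_1=Q_1$ and $U_{k+1}(s,a)=(1-\lambda_k)U_k(s,a)+\lambda_kR_k$. The martingale $\sum\lambda_k(R_k-r(s,a))$ converges, so the lemma applied to $\pm U_k(s,a)$ gives $U_k\to r$. Thus $u=\sup_k\|U_k\|$ is finite. Each entry of $Q_{k+1}-U_{k+1}$ is a convex combination of the same entry of $Q_k-U_k$ and of $\gamma V_k(s_{k+1})$, and $\|V_k\|\le\|Q_k-U_k\|+u$. By induction, $\|Q_k-U_k\|\le\gamma u/(1-\gamma)$.

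Now let $\Delta_k=Q_k-Q^{\pi_k}$ and
\[
w_k=R_k+\gamma V_k(s_{k+1})-(r+\gamma\PP V_k)(s_k,a_k).
\]
Given $\cF_k,b_k,a_k$, the square-integrable variable $w_k$ has mean zero and variance at most $2\sigma^2+2\|Q_k\|^2$. So $\sum\lambda_kw_k$ converges. Subtracting $Q^{\pi_k}=r+\gamma\PP V^{\pi_k}$ from \eqref{eq:Q} gives, at the entry $(s,a)$,
\begin{align*}
\Delta_{k+1}={}&(1-\lambda_k)\Delta_k+\lambda_k\gamma\PP(V_k-V^{\pi_k})\\
&+\lambda_kw_k+(Q^{\pi_k}-Q^{\pi_{k+1}}).
\end{align*}
The last term is $O(\beta(k))=o(\alpha(k))$, and $\|V_k-V^{\pi_k}\|\le\|\Delta_k\|$. Applying the lemma to $\pm\Delta_k(s,a)$ with $y_k=\gamma\|\Delta_k\|$, for every pair, we obtain
\[
\limsup\|\Delta_k\|\le\gamma\limsup\|\Delta_k\|<\infty.
\]
Hence $\Delta_k\to0$.
\end{proof}

\subsubsection{Convergence of the slow timescale}
Only two properties of regret matching are needed.

\begin{lemma}\label{le:rm}
(i) Given $\cF_k$, the action $b_k$ maximizes $\rho_k(s_k,\cdot)^+$ with probability at least $1/|\cA|$. (ii) Under (A2), $\rho_k(s_k,b_k)\ge0$ for large $k$.
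\end{lemma}

\begin{proof}
(i) If $\rho_k(s_k)^+\ne0$, the most likely action is a maximizer. Otherwise every action is one.

(ii) An action with negative regret can be drawn only when $\rho_k(s_k)\le0$. Since $\langle\pi_k(s_k),\rho_k(s_k)\rangle=0$, this forces $\pi_k(s_k,b_k)=0$. For large $k$ we have $\beta_k<1$, because each counter value is used at most $|\cS|$ times. From then on, an action drawn at a state keeps positive weight there forever. So each pair causes at most one further exception.
\end{proof}

Consider the optimality gap and the largest advantage,
\[
L_k=\sum_{s}\big[V^*(s)-V^{\pi_k}(s)\big],\qquad g_k=\max_{s,a}A^{\pi_k}(s,a).
\]
Taking $\pi'\in\Pi$ in \eqref{eq:pd} shows that $0\le L_k\le Kg_k$. Summing \eqref{eq:step} over the states shows that
\[
L_k-L_{k+1}=\kappa_k\beta_kA^{\pi_k}(s_k,b_k),\qquad 1\le\kappa_k\le K.
\]
By Proposition~\ref{prop:fast}, $\rho_k-A^{\pi_k}\to0$. Together with \eqref{eq:beta} and Lemma~\ref{le:rm}(ii), this gives
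\begin{equation}\label{eq:gain}
L_k-L_{k+1}\ge\beta(k)\rho_k(s_k,b_k)-o(\beta(k)).
\end{equation}

Let $\hat s_k$ be the first state, in a fixed order, at which the maximum $g_{k-N}$ is attained, and let
\[
E_k=\{s_k=\hat s_k\text{ and }b_k\text{ maximizes }\rho_k(s_k,\cdot)^+\}.
\]
Since $\hat s_k$ is $\cF_{k-N}$-measurable, Lemma~\ref{le:rm}(i) gives
\[
\Pr(E_k|\cF_{k-N})\ge\frac1{|\cA|}\min_s\Pr(s_k=s|\cF_{k-N}),
\]
so these events are frequent by (A3). The advantages change by $o(1)$ in $N$ steps. Hence, for large $k$, on $E_k$ we have
\begin{align*}
\rho_k(s_k,b_k)&=\max_a\rho_k(\hat s_k,a)=g_{k-N}+o(1)\\
&=g_k+o(1)\ge L_k/K+o(1).
\end{align*}
Off $E_k$ we use $\rho_k(s_k,b_k)\ge0$. Thus \eqref{eq:gain} becomes
\[
L_{k+1}\le\Big(1-\frac{\beta(k)}{K}\one_{E_k}\Big)L_k+o(\beta(k)).
\]
Lemma~\ref{le:scalar}, with $c=\beta/K$ and $y_k=\xi_k=0$, gives $L_k\to0$. Therefore $V^{\pi_k}\to V^*$ and $Q^{\pi_k}\to Q^*$, and every limit point of $\pi_k$ is optimal. With Proposition~\ref{prop:fast}, this proves the main result.

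\begin{proposition}\label{prop:main}
Under (A1)--(A3), the iterates \eqref{eq:draw}--\eqref{eq:pi} satisfy, almost surely,
\[
Q_k\to Q^*\qquad\text{and}\qquad\operatorname{dist}(\pi_k,\Pi)\to0.
\]
If the optimal policy $\pi^*$ is unique, then $(Q_k,\pi_k)\to(Q^{\pi^*},\pi^*)$ almost surely.
\end{proposition}

\section{Examples}\label{sec:ex}
We first give two settings in which (A3) holds.

\begin{proposition}\label{prop:cover}
Under (A1) and (A2), each of the following implies (A3).

(i) The iterates $\theta_k=(Q_k,\pi_k)$ stay in a fixed compact set $\Theta$, and given $\cF_k$ the action $a_k$ has law $\mu_{\theta_k}(s_k)$. Here the policy $\mu_\theta$ is continuous in $\theta\in\Theta$ and induces an irreducible aperiodic chain on $\cS\times\cA$ for each $\theta\in\Theta$.

(ii) Some policy induces an irreducible aperiodic chain on $\cS$, and $\Pr(a_k=a|\cF_k)\ge\epsilon>0$ for all $a$ and $k$.
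\end{proposition}

Setting (i) expresses assumptions (A1)(a) and (A4) of \cite{perkins} in our notation, with continuity in place of Lipschitz continuity. They are hypotheses of the theorem quoted as \cite[Prop.~2]{li}. Setting (ii) uses the ergodicity assumption stated in \cite{li}. Under that assumption, the agent obtains convergence by executing a uniformly random action with a fixed positive probability, and $b_k$ otherwise.

\emph{The exploration hypothesis cannot be dropped.} Take one state and two actions with deterministic rewards $1$ and $2$. Let $a_k=b_k$, $Q_1=(1,0)$, $\pi_1=(\frac12,\frac12)$ and $\beta(1)<1$. Suppose that $Q_k=(q,0)$ with $q>0$ and that $\pi_k$ has full support. Then $0<V_k<q$, so the first action is drawn, and the same properties hold at time $k+1$. Thus the better action is never played, and $\pi_k$ converges to the worse one. This refutes \cite[Prop.~4]{li} when it is read with only its printed hypotheses.

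The obstruction is general. Suppose that $a_k=b_k$ and that the conclusion of Proposition~\ref{prop:main} holds. Then $\rho_k(s,a)\to Q^*(s,a)-V^*(s)$, so by Lemma~\ref{le:rm}(ii) each suboptimal pair is executed only finitely often. With $a_k=b_k$, therefore, (A3) and the stronger condition (i) can hold only when every action is optimal. This is our reason for separating $a_k$ from $b_k$. Similar conflicts between exploration and convergence are noted for other actor-critic methods in \cite{khod} and \cite[Lemma~C.2]{hamza}.

\emph{The set $\Pi$ cannot be replaced by a point.} The argument in \cite{li} also ends with convergence to $\Pi$, and no more is true in general. Take one state, two actions, zero rewards, $Q_1=0$ and $a_k=b_k$. All regrets vanish, so \eqref{eq:draw} permits any distribution. Draw the first action with probability $2/3$ until its weight in $\pi_k$ exceeds $3/5$, then with probability $1/3$ until its weight falls below $2/5$, and repeat. Each phase ends almost surely, since under a fixed distribution Lemma~\ref{le:scalar} makes $\pi_k$ converge to that distribution. So (A3) holds, but $\pi_k$ has no limit.

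\section{Conclusion}\label{sec:con}
We have proved the convergence of Blackwell $Q$-learning, under an explicit exploration hypothesis, from one scalar lemma. The error of the table contracts whenever an entry is visited, and the optimality gap contracts whenever a greedy action is drawn at a state of nearly largest advantage. Both events are frequent, which is enough to absorb the remaining errors. Regret matching enters only through Lemma~\ref{le:rm}, so the proof also covers any other rule with those two properties, such as the greedy rule.

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:offline}]
We have $\|Q^*\|\le M$ and, by induction, $\|Q_k\|\le M$. Let $Z_n=\sum_{k<n}\rho_k$. Blackwell's argument, using \eqref{eq:blackwell}, gives
\begin{align*}
\|Z_{n+1}(s)^+\|_2^2&\le\|Z_n(s)^++\rho_n(s)\|_2^2\\
&\le\|Z_n(s)^+\|_2^2+4M^2|\cA|.
\end{align*}
So every entry of $Z_n$ is at most $B_n=2M\sqrt{|\cA|n}$.

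Put $D_k=Q^*-Q_k$ and $S_n=\sum_{k<n}D_k$, and note that $D_{k+1}=\gamma\PP(V^*-V_k)$. Since $V^*(s)-V_k(s)\ge\langle\pi_k(s),D_k(s)\rangle$, we have $\min D_{k+1}\ge\gamma\min D_k$. Hence $\min S_n\ge-2M/(1-\gamma)$.

If $a$ is optimal at $s$, then $V^*(s)-V_k(s)=D_k(s,a)+\rho_k(s,a)$. Summing over $k<n$ and applying $\gamma\PP$ gives, entrywise,
\[
S_n+Q_0-Q_n\le\gamma(\max S_n+B_n).
\]
Hence $\max S_n\le(2M+B_n)/(1-\gamma)$. Dividing the two bounds by $n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
(i) The transition matrices on $\cS\times\cA$ have finitely many zero patterns, so a single $N$ makes all their $N$-th powers positive. By compactness there is $\eta>0$ such that, under any fixed $\mu_\theta$ and from any initial state, every pair has probability at least $\eta$ after $N$ steps.

By (A1), (A2) and the boundedness of $\Theta$, $\E\sum_k\|\theta_{k+1}-\theta_k\|^2<\infty$. By uniform continuity, the bounded variables
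\[
d_k=\max_{k-N\le j\le k}\ \max_s\|\mu_{\theta_j}(s)-\mu_{\theta_{k-N}}(s)\|_1
\]
therefore tend to zero almost surely. So does $\E[d_k|\cF_{k-N}]$: by L\'evy's upward theorem, its upper limit is at most $\sup_{j\ge n}d_j$ for every $n$. Replacing $\mu_{\theta_j}$ by $\mu_{\theta_{k-N}}$ one step at a time gives
\begin{multline*}
\Pr\big((s_k,a_k)=(s,a)\mid\cF_{k-N}\big)\\
\ge\eta-(N+1)\E[d_k|\cF_{k-N}],
\end{multline*}
which proves (A3).

(ii) Let $\pi$ be the given policy, and choose $N$ such that $(P^\pi)^N$ is positive. We have $\Pr(s_{k+1}=s'|\cF_k)\ge\epsilon P^\pi(s_k,s')$. So the probability in (A3) is at least $\epsilon^{N+1}$ times the smallest entry of $(P^\pi)^N$.
\end{proof}

\end{document}
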